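# Confidence Intervals for Cross-validated Area Under the ROC Curve Estimates Near One

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard confidence interval for the cross-validated area under the ROC curve (AUC) is built from the influence curve. We study it when the AUC tends to one with the sample size $n$, for continuous scores, comparable class sizes and a fixed number of stratified folds. Under a stability condition on the fits, it remains valid when $1-AUC\gg n^{-2/3}$. This rate is sharp over all score distributions. For logistic regression in the Gaussian design of LeDell, Petersen and van der Laan, with $k\to\infty$ and $k=n^{o(1)}$ covariates, we find three phases. The studentized estimate is asymptotically normal up to $k=4.5\log n$, has a self-normalized stable limit between $4.5\log n$ and $8\log n$, and gives zero limiting coverage beyond. The optimal score has the same transitions, so overfitting is not their cause.

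We also construct a rank-based interval that needs no additional fits. It has finite-sample coverage under a shape condition satisfied by all log-concave score distributions. In the first two phases its length is negligible compared with $1-AUC$ and, for one validation sample, optimal up to a constant under that condition. In the Gaussian design this reaches $1-AUC=n^{-2+\eta}$ for every $\eta>0$, whereas distribution-free intervals cannot resolve values below order $1/n$.

## 1 Introduction

The AUC of a classifier is the probability that it ranks a random positive observation above a random negative one. It is usually estimated by cross-validation. LeDell et al. [2012] showed that the estimate is asymptotically linear when the influence curve of the fitted score converges. This gives a confidence interval that costs almost nothing once the models are fitted. For one validation sample it is essentially the interval of DeLong et al. [1988].

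Their paper ends with a simulation in which coverage falls as covariates are added. They attribute the fall to overfitting and conclude that more covariates call for more data. How much more is left open. In that design, however, each covariate also adds signal, and the optimal AUC approaches one exponentially fast. The simulation therefore raises a question about any accurate classifier: how close to one can the AUC be before the interval fails, and what should replace it?

Later work on cross-validation concentrates on the dependence between folds [Bayle et al., 2020, Austern and Zhou, 2020, Fava, 2025, Du et al., 2026]. It uses moment or variance conditions under which a single fold is asymptotically normal. Poor coverage at high AUC is known from numerical studies [Newcombe, 2006], and special bounds have been proposed for perfectly separated samples [Obuchowski and Lieber, 2002]. Distribution-free intervals can attain the normal width together with finite-sample coverage, as Austern and Mackey [2022] and Ming et al. [2026] show for bounded means. Any distribution-free interval must, however, allow for an unseen mass of order $1/n$. The AUC is estimated from about $n^2$ pairs, so this allowance can far exceed $1-AUC$ itself.

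We give three results.

1. **Limit distributions.** Theorem 1 treats stable fits whose AUC tends to one. It gives the sharp range in which the influence curve interval is valid for all continuous score distributions. Under a shape condition and a regularity condition, it also shows how a tail exponent of the ROC curve determines the limit.
2. **A replacement interval.** Theorem 2 gives an interval with finite-sample coverage under the shape condition alone. For regular scores and one validation sample, its length has the optimal order, even when $1-AUC\ll1/n$.
3. **The Gaussian design.** Theorem 3 analyzes the design of LeDell et al. [2012], including the logistic fit. Asymptotic normality requires $n\ge\exp\{(2/9-o(1))k\}$.

Several ideas come from elsewhere. The passage from normal to stable fluctuations is the mechanism of the random energy model [Bovier et al., 2002, Ben Arous et al., 2005]. The self-normalized limit is due to Logan et al. [1973], in the series form of LePage et al. [1981]. Extending a confidence band into the tails by log-concavity follows Dümbgen et al. [2017]. Turning a Wasserstein bound into an interval follows Austern and Mackey [2022].

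Sections 2 and 3 introduce the notation and the target. Sections 4, 5 and 6 contain the three theorems.

## 2 Influence curves near the boundary

Consider one validation sample with $m_0$ negative and $m_1$ positive observations $(W,Y)$, and a score $\psi$ that does not depend on this sample. Let $F$ and $G$ be the distribution functions of $\psi(W)$ in the negative and positive classes. All score distributions in this paper are continuous. Write $q=1-AUC$.

A pair is *discordant* if its positive member scores below its negative member. Let $D$ be the number of discordant pairs, with mean $\Lambda=m_0m_1q$. Let $N_{y,1}\ge\dots\ge N_{y,m_y}$ count the discordant pairs containing each observation of class $y$. The influence curve standard error of the empirical AUC is $\hat S/(m_0m_1)$, where
$$\hat S^2=\sum_{y,i}\left(N_{y,i}-\frac D{m_y}\right)^2=\|N\|^2-\frac{D^2}{m_0}-\frac{D^2}{m_1},\qquad \|N\|^2=\sum_{y,i}N_{y,i}^2. \tag{1}$$

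Give a negative observation with score $t$ the *position* $m_0(1-F(t))$, and a positive one the position $m_1G(t)$. The positions $x_{y,1}<\dots<x_{y,m_y}$ form an ordered uniform sample on $(0,m_y)$. Almost surely, a pair is discordant exactly when its positions lie in
$$A=\bigcup_t\,\bigl(0,m_0(1-F(t))\bigr)\times\bigl(0,m_1G(t)\bigr).$$
This is the region above the ROC curve, reflected and rescaled. It is a lower set of area $\Lambda$. Let $\varphi_0(x)$ and $\varphi_1(x)$ be the lengths of its vertical and horizontal sections at $x$. These nonincreasing functions are the two parts of the influence curve, up to centering, sign and scale.

**Lemma 1.** *Let $A$ be any measurable subset of $(0,m_0)\times(0,m_1)$, with area $\Lambda$ and sections $\varphi_y$. Define $D$, $N_{y,i}$ and $\hat S$ by counting pairs of positions in $A$. Then*
$$D-\Lambda=\sum_y\Bigl\{\sum_i\varphi_y(x_{y,i})-\Lambda\Bigr\}+R,\qquad ER^2\le\Lambda,\qquad E\sum_i\{N_{y,i}-\varphi_y(x_{y,i})\}^2\le\Lambda. \tag{2}$$
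*Both $E(D-\Lambda)^2$ and $E\hat S^2$ are at most $2\Lambda+\sum_y\int\varphi_y^2$. If $A$ is a lower set, then*
$$\Lambda^{3/2}\le\sum_y\int\varphi_y^2. \tag{3}$$

*Proof.* The identity is the decomposition of Hoeffding [1948]. Its remainder consists of $m_0m_1$ uncorrelated terms, each with variance at most $\Lambda/(m_0m_1)$, and is uncorrelated with the linear terms. Given the positions in class $y$, the count $N_{y,i}$ is binomial with mean $\varphi_y(x_{y,i})$. This proves (2) and the moment bounds.

For a lower set, the right side of (3) equals $2\int_A(x_0+x_1)\,dx_0\,dx_1$. Among subsets of the quadrant with area $\Lambda$, this is smallest for a triangle $\{x_0+x_1<s\}$, where it equals $(4\sqrt2/3)\Lambda^{3/2}$. □

We use three scales:
$$b_y=\varphi_y(1),\qquad \tau=\sum_y\int_0^1\varphi_y,\qquad \sigma^2=\sigma_0^2+\sigma_1^2,\quad \sigma_y^2=\int\min(\varphi_y,b_y)^2.$$
Here $b_y$ is the typical influence of the worst observation in class $y$. The quantity $\tau$ measures the contribution to $\Lambda$ of scores too extreme to be sampled reliably, and $\sigma$ is a truncated standard deviation. Note that $b_y\le\min(\sigma_y,\tau)$.

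Our shape condition is the following.

**(C)** *The set $\{(\log x_0,\log x_1):(x_0,x_1)\in A\}$ is convex.*

Equivalently, either section function has $\log\varphi_y$ concave in $\log x$. In words, the log false negative rate is concave in the log false positive rate. The condition is unchanged by increasing transformations of the score.

Condition (C) holds whenever $1-F$ and $G$ are log-concave, since the set is then a projection of the convex set
$$\{(\xi_0,\xi_1,t):\xi_0<\log[m_0(1-F(t))],\ \xi_1<\log[m_1G(t)]\}.$$
Marginals and distribution functions of log-concave densities are log-concave [Prékopa, 1973]. Hence, if $W$ has a log-concave density in each class, every nonconstant linear score satisfies (C), in any dimension.

In asymptotic statements $m_0\asymp m_1\asymp n\to\infty$, and the distributions may depend on $n$. A sequence of scores has *edge exponents* $\kappa_0,\kappa_1\in[0,\infty)$ if $b_y>0$ and
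$$\varphi_y(x)/b_y\to x^{-\kappa_y}\qquad\text{for all }x>0.$$
We call the sequence *regular* if it satisfies (C), has edge exponents below one, and has $q\to0$ and $b_0,b_1\to\infty$.

**Lemma 2.** *Suppose (C) holds and edge exponents exist. For each $\eta>0$ and all large $n$,*
$$\varphi_y(x)/b_y\le\max(x^{-\kappa_y-\eta},x^{-\kappa_y+\eta})\qquad\text{for all }x>0. \tag{4}$$
*A regular sequence has $\sigma\to\infty$, $\tau=O(b_0+b_1)=O(\sigma)$ and $\sigma=o(\Lambda)$. If also $\kappa_0,\kappa_1\le1/2$, then $\tau=o(\sigma)$.*

*Proof.* The function $f(\xi)=\log\{\varphi_y(e^\xi)/b_y\}$ is concave, with $f(0)=0$ and $f(\pm1)\to\mp\kappa_y$. Concavity gives $f(\xi)\le-\xi f(-1)$ for $\xi>0$ and $f(\xi)\le\xi f(1)$ for $\xi<0$. This is (4), and integration over $(0,1)$ bounds $\tau$.

By Fatou's lemma, $\Lambda/b_y\to\infty$. Since $\sigma^2\le(b_0+b_1)\Lambda$, it follows that $\sigma=o(\Lambda)$. When $\kappa_y\le1/2$, Fatou's lemma also gives $\sigma_y/b_y\to\infty$. □

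## 3 Cross-validated AUC as a target parameter

Let the number of folds $V$ be fixed. Each fold contains $m_0$ negative and $m_1$ positive observations, so $n=V(m_0+m_1)$. Folds are assigned without using the covariates, and we condition on the outcomes and the assignment. The score $\psi_v$ is fitted without fold $v$. The case $V=1$ denotes one validation sample and a score obtained from other data.

Write $D_v,\Lambda_v,\hat S_v$ for the quantities of Section 2 computed from $\psi_v$ and fold $v$. The estimator, target and standard error in Theorem 2 of LeDell et al. [2012] are
$$\hat R=1-\frac{\sum_vD_v}{Vm_0m_1},\qquad \tilde R=1-\frac{\sum_v\Lambda_v}{Vm_0m_1},\qquad \widehat{se}=\frac{(\sum_v\hat S_v^2)^{1/2}}{Vm_0m_1}.$$
Thus $\tilde R$ is the average true AUC of the fitted scores. Their 95% interval covers it when $|T_n|\le1.96$, where
$$T_n=\frac{\tilde R-\hat R}{\widehat{se}}=\frac{\sum_v(D_v-\Lambda_v)}{(\sum_v\hat S_v^2)^{1/2}}.$$
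A negative number divided by zero is read as $-\infty$. Negative values of $T_n$ mean that performance is overstated.

Near the boundary, convergence of the influence curve must be measured on the scale $\sigma$. For a score $\psi$ with class distributions $F_\psi,G_\psi$, set
$$g_{\psi,0}(w)=m_1G_\psi(\psi(w)),\qquad g_{\psi,1}(w)=m_0\{1-F_\psi(\psi(w))\}.$$
For a class $y$ observation, $g_{\psi,y}$ almost surely equals $\varphi_y$ at its position.

Let $\psi^*$ be a nonrandom reference score, possibly depending on $n$. In this section and the next, quantities without a fold index refer to $\psi^*$. Put $e_{v,y}=g_{\psi_v,y}-g_{\psi^*,y}$ and $\rho(t)=\min(t^2,|t|)$. Our stability condition is:

**(S)** *For all $v$ and $y$, $\ m_yE[\rho(e_{v,y}(W)/\sigma)\mid Y=y,\psi_v]\to0$ in probability, where $(W,Y)$ is a new observation.*

In the classical setting $\sigma\asymp n^{3/2}$, and (S) reduces to mean square convergence of the uncentered influence curve.

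## 4 Confidence intervals based on the influence curve

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. For $1/2<\kappa<1$, define
$$S_\kappa=\lim_{K\to\infty}\Bigl(\sum_{\Gamma_i\le K}\Gamma_i^{-\kappa}-\frac{K^{1-\kappa}}{1-\kappa}\Bigr),\qquad Q_\kappa=\sum_i\Gamma_i^{-2\kappa},\qquad T^{(\kappa)}=\frac{S_\kappa}{\sqrt{Q_\kappa}}.$$
The limit exists in $L^p$ for $1\le p<1/\kappa$. It is a centered, totally skewed stable variable of index $1/\kappa$.

**Theorem 1.**

*(i) Suppose (S) holds, $q\to0$, $\sigma\to\infty$ and $\tau=o(\sigma)$. Then $T_n\xrightarrow{d}\mathcal N(0,1)$. The conditions on $\psi^*$ hold whenever $q\to0$ and $n^{2/3}q\to\infty$. They also hold whenever $\psi^*$ is regular with $\kappa_0,\kappa_1\le1/2$.*

*(ii) Suppose (S) holds and $\psi^*$ is regular with $\kappa_0=\kappa_1=\kappa\in(1/2,1)$. Then $T_n\xrightarrow{d}T^{(\kappa)}$. The limit has a continuous distribution and a strictly negative mean. It tends to $-\infty$ in probability as $\kappa\uparrow1$.*

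*(iii) Suppose every $\psi_v$ equals $\psi^*$, which satisfies (C) and has edge exponents $\kappa_0,\kappa_1\ge1$. Then $P(D_v-\Lambda_v<-K\hat S_v)\to1$ for every $v$ and $K>0$. Hence $T_n\to-\infty$ in probability.*

*(iv) For every sequence $q_n=o(n^{-2/3})$, there are nonrandom scores with $q\ge q_n$ and $q\to0$ for which $T_n\to-\infty$ in probability.*

We first reduce the numerator and denominator of $T_n$ to independent sums. Let $x^v_{y,i}$ be the positions of fold $v$ under $\psi^*$, and set
$$L_{v,y}=\sum_i\varphi_y(x^v_{y,i})-\Lambda,\qquad Q_{v,y}=\sum_i\varphi_y(x^v_{y,i})^2.$$
These $2V$ pairs are independent.

**Lemma 3.** *Suppose (S) holds, $q\to0$, $\sigma\to\infty$ and $\tau=O(\sigma)$. Then $\Lambda^2/n=o(\sigma^2)$, and*
$$D_v-\Lambda_v=L_{v,0}+L_{v,1}+o_P(\sigma),\qquad \hat S_v=(Q_{v,0}+Q_{v,1})^{1/2}+o_P(\sigma).$$
*The second expansion also holds for $\|N\|$ in fold $v$, and both quantities are $O_P(\sigma)$.*

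*Proof.* For a score $\psi$ with sections $\varphi_{\psi,y}$, let $J(\psi)=\sum_y\int\rho(\varphi_{\psi,y}/\sigma)$. Splitting the integrals at $x=1$ gives $J(\psi^*)\le\tau/\sigma+1=O(1)$. Since $\rho(s+t)\le4\rho(s)+4\rho(t)$, condition (S) gives $J(\psi_v)=O_P(1)$.

By (3), the part of the region of $\psi$ inside $(0,\sigma)^2$ has area at most $(J(\psi)\sigma^2)^{2/3}$. The rest has area at most $\sum_y\int(\varphi_{\psi,y}-\sigma)_+\le J(\psi)\sigma$. Therefore
$$\Lambda=O(\sigma^{4/3}),\qquad \Lambda_v=O_P(\sigma^{4/3})=o_P(\sigma^2).$$
In particular, $\Lambda^2/n=\Lambda^{3/2}\,O(\sqrt q)=o(\sigma^2)$.

We have $|t|\le\sqrt{\rho(t)}+\rho(t)$. Thus (S) and Jensen's inequality give $|\Lambda_v-\Lambda|=o_P(\sigma\sqrt n)$. By Markov's inequality, $D_v=o_P(\sigma\sqrt n)$, so (1) gives $\hat S_v=\|N\|+o_P(\sigma)$.

Now apply (2) conditionally on $\psi_v$. Since $\Lambda_v=o_P(\sigma^2)$, both expansions hold with $g_{\psi_v,y}$ in place of $g_{\psi^*,y}$. To make the replacement, split $e_{v,y}$ according to whether $|e_{v,y}|\le\sigma$. By (S), the squares of the small parts have conditional expected sum $o_P(\sigma^2)$. The absolute values of the large parts have conditional expected sum $o_P(\sigma)$. Hence the centered sum and the Euclidean norm of the differences are both $o_P(\sigma)$.

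Finally, cap $\varphi_y$ at $b_y$. The capped values have expected sum of squares $\sigma^2$ in each fold, and the excesses have expected sum at most $\tau$. This proves the last assertion. □

*Proof of Theorem 1.* (i) Cap $\varphi_y$ at $b_y$, which changes the centered sums and norms by $O_P(\tau)=o_P(\sigma)$. The capped terms are bounded by $\tau=o(\sigma)$. In each fold, their sum has variance $\sigma^2-O(\Lambda^2/n)\sim\sigma^2$. Their sum of squares has mean $\sigma^2$ and variance at most $\tau^2\sigma^2$. Lindeberg's theorem and Lemma 3 give the normal limit.

For the first sufficient condition, note that every point of $A$ outside $(0,b_1)\times(0,b_0)$ has a coordinate below one. By (3), $\Lambda\le\tau+\sigma^{4/3}$. Also $\tau\le m_0+m_1$. Thus $\Lambda\gg n^{4/3}$ forces $\sigma\gg n$ and $\tau=o(\sigma)$. The second sufficient condition follows from Lemma 2.

(ii) Fix a fold and a class. The positions in $(0,K]$ converge to a unit rate Poisson process. By monotonicity, $\varphi_y/b_y\to x^{-\kappa}$ locally uniformly on $(0,\infty)$. By (4),
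$$\int_0^K\varphi_y/b_y\to K^{1-\kappa}/(1-\kappa).$$
After division by $b_y$, the terms with positions beyond $K$ have total variance and expected sum of squares at most $\int_K^\infty x^{-2\kappa+2\eta}dx$. For small $\eta$, this vanishes as $K\to\infty$. Hence
$$(L_{v,y}/b_y,\ Q_{v,y}/b_y^2)\xrightarrow{d}(S_\kappa,Q_\kappa).$$

By (4), $\sigma\asymp b_0+b_1$. Pass to a subsequence on which both ratios $b_y/\sigma$ converge. A superposition of independent processes $\{w_j\Gamma_i^{-\kappa}\}_i$ has the law of $\{w\Gamma_i^{-\kappa}\}_i$, where $w^{1/\kappa}=\sum_jw_j^{1/\kappa}$. The centered sums add, as do the sums of squares, and $w$ cancels in their ratio. Lemma 3 therefore gives the limit $T^{(\kappa)}$ along every such subsequence.

Given $\Gamma_2,\Gamma_3,\dots$, the variable $u=\Gamma_1^{-\kappa}$ has a density. Moreover $T^{(\kappa)}=(s+u)/\sqrt{s'+u^2}$ for some $s$ and $s'>0$. This function of $u$ takes each value at most twice, so the limit has no atoms.

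Let $S_\kappa^K$ be the centered sum over $\Gamma_i\le K$. The Mecke formula for Poisson processes gives
$$E[S_\kappa^KQ_\kappa^{-1/2}]=\int_0^Kx^{-\kappa}E\bigl[(Q_\kappa+x^{-2\kappa})^{-1/2}-Q_\kappa^{-1/2}\bigr]dx.$$
The right side is negative and decreasing in $K$. Since $Q_\kappa^{-1/2}\le\Gamma_1^\kappa$ has all moments, we may let $K\to\infty$ to obtain $ET^{(\kappa)}<0$. Finally, splitting at $x=1$ shows that $S_\kappa+1/(1-\kappa)$ and $Q_\kappa$ are tight as $\kappa\uparrow1$. Thus $T^{(\kappa)}\to-\infty$.

(iii) Put $b=\max(b_0,b_1)$ and fix $\eta>0$. With probability at least $1-2\eta$, all positions in the fold exceed $\eta$. The observed counts then agree with those of $A_\eta=A\cap(\eta,\infty)^2$.

By (4), $I=\sum_y\int_\eta^\infty\varphi_y^2=O(b^2)$. Also
$$|A_\eta|\le\int_\eta^\infty\varphi_0\,1\{\varphi_0>\eta\}\le I/\eta.$$
By Lemma 1, the count for $A_\eta$ is $|A_\eta|+O_P(b)$, and its value of $\hat S$ is $O_P(b)$. On the other hand, Fatou's lemma gives
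$$\frac{\Lambda-|A_\eta|}{b}\ge\max_y\frac1b\int_0^\eta\varphi_y\to\infty.$$
Letting $\eta\downarrow0$ proves the claim for each fold. The claim for $T_n$ follows from $\sum_v\hat S_v\ge(\sum_v\hat S_v^2)^{1/2}$.

(iv) Let $s=\max(1,\sqrt{m_0m_1q_n})$, so that $s^{3/2}=o(n)$. Choose $\eta_n\to0$ with $\eta_nn/s^{3/2}\to\infty$, and take
$$A=(0,s)^2\cup\bigl((0,\eta_n)\times(0,m_1)\bigr).$$
This region is realized by placing the two classes on alternating score intervals. With probability tending to one, no negative position falls below $\eta_n$. Lemma 1 for the square then gives $D_v=s^2+O_P(s^{3/2})$ and $\hat S_v=O_P(s^{3/2})$. But $\Lambda=s^2+\eta_n(m_1-s)$, so $T_n\to-\infty$. □

In case (ii), limiting coverage can be restored by changing the critical values. Let $\mathsf F_\kappa$ be the distribution function of $T^{(\kappa)}$, and let it be the standard normal distribution function $\Phi$ for $\kappa\le1/2$.

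**Corollary 1.** *Suppose (S) holds and $\psi^*$ is regular with common edge exponent $\kappa$. If $\tilde\kappa\to\kappa$ in probability, then*
$$\bigl\{\theta:\ \alpha/2\le\mathsf F_{\tilde\kappa}\bigl((\theta-\hat R)/\widehat{se}\bigr)\le1-\alpha/2\bigr\}$$
*covers $\tilde R$ with probability tending to $1-\alpha$. When the expression is undefined, use $[0,1]$.*

*Proof.* Splitting at $x=1$ shows that $(S_\kappa,Q_\kappa)$ is continuous in probability on $(1/2,1)$. As $\kappa\downarrow1/2$, the points below one contribute $O_P(1)$. The other jumps are bounded by one and have total variance $1/(2\kappa-1)\to\infty$, so $T^{(\kappa)}\xrightarrow{d}\mathcal N(0,1)$. All these laws are continuous. Hence $\mathsf F_{\tilde\kappa}\to\mathsf F_\kappa$ uniformly in probability, and $\mathsf F_{\tilde\kappa}(T_n)$ is asymptotically uniform. □

## 5 Confidence intervals with finite-sample coverage

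Some assumption is needed to resolve $q\ll1/n$, by the argument of Bahadur and Savage [1956]. Mix into $F$ a mass $\eta/m_0$ supported above the median of $G$. This changes the law of the sample by at most $\eta$ in total variation, and makes $q\ge\eta/(2m_0)$. Under every $F$ and $G$, the upper limit of a distribution-free $1-\alpha$ interval for $q$ is therefore at least $\eta/(2m_0)$ with probability at least $1-\alpha-\eta$.

Condition (C) removes this obstacle, because an observed slope of the curve bounds its unobserved tail.

Fix $0<\varepsilon<\alpha/2$, and choose $a>0$ such that
$$4\sum_{i\ge1}\exp\{-a^2i^{1/3}/(2+2a)\}\le\varepsilon.$$
For integers $i\ge0$, put $r(i)=i+ai^{2/3}$ and $l(i)=(i-ai^{2/3})_+$. For one validation sample, set $N_{y,0}=N_{y,1}$ and $B_y=r(N_{y,1}+1)$. Define
$$\bar\omega^2=\sum_y\sum_{i=0}^{N_{1-y,1}}\{r(i+1)-r(i)\}\,r(N_{y,i}+1)^2,$$
$$\hat\kappa_y=\min_i\frac{\log\{B_y/l(N_{y,i})\}}{\log\{l(i)/r(1)\}},\qquad \bar\tau=r(1)\sum_y\min\Bigl\{m_{1-y},\frac{B_y}{(1-\hat\kappa_y)_+}\Bigr\}.$$
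The minimum defining $\hat\kappa_y$ is over $i\le m_y$ with $l(i)>r(1)$ and $l(N_{y,i})>0$. An empty minimum and $B_y/0$ are read as $\infty$. The interval for the AUC is
$$1-\frac{D}{m_0m_1}\ \pm\ \frac{H}{m_0m_1},\qquad H=z\bar\omega+\frac{\bar\omega^{2/3}+3\bar\tau}{\varepsilon},\qquad z=\Phi^{-1}(1-\alpha/2+\varepsilon). \tag{5}$$

**Theorem 2.**

*(i) For all $m_0,m_1\ge1$ and every score satisfying (C), interval (5) has coverage at least $1-\alpha$.*

*(ii) Along every regular sequence, $H=O_P(\sigma)=o_P(\Lambda)$. If also $\kappa_0,\kappa_1\le1/2$, then $H/\hat S\to z$ in probability.*

*(iii) Consider any interval computed from the labelled validation scores that has coverage at least $1-\alpha$ whenever (C) holds. Fix a regular sequence and $\eta\in(0,1)$. For all large $n$, its length is at least $\eta\sigma/(6m_0m_1)$ with probability at least $1-2\alpha-\eta$.*

Thus the length in (ii) has the optimal order along each regular sequence. When both exponents are at most $1/2$, interval (5) is asymptotically the influence curve interval of level $1-\alpha+2\varepsilon$.

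*Proof.* (i) Let $\mathcal E$ be the event that $l(i)\le x_{y,i}\le r(i)$ for all $y,i$. The number of class $y$ positions below $x\le m_y$ is binomial with mean $x$. By Chernoff's bounds, each of the four inequalities with index $i$ fails with probability at most $\exp\{-a^2i^{1/3}/(2+2a)\}$. Hence $P(\mathcal E)\ge1-\varepsilon$.

The number $N_{y,i}$ counts the positions of the other class below $\varphi_y(x_{y,i})$. On $\mathcal E$, therefore,
$$\varphi_y(r(i))\le r(N_{y,i}+1),\qquad \varphi_y(l(i))\ge l(N_{y,i}), \tag{6}$$
where $i\ge1$, and the second inequality is used only when $l(i)>0$.

Define the nonrandom quantities
$$\beta_y=\varphi_y(r(1)),\qquad A^\circ=A\cap\bigl((0,\beta_1)\times(0,\beta_0)\bigr),\qquad \tau^\circ=\sum_y\int_0^{r(1)}\varphi_y.$$
Let $\omega^2$ be the sum of the integrals of the squared sections of $A^\circ$. We have $\beta_y\le\tau^\circ$ and $|A\setminus A^\circ|\le\tau^\circ$.

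We claim that $\omega\le\bar\omega$ and $\tau^\circ\le\bar\tau$ on $\mathcal E$. By (6), $\beta_y\le B_y$. The class $y$ section of $A^\circ$ vanishes beyond $B_{1-y}$. It is at most $r(N_{y,i}+1)$ on $(r(i),r(i+1))$, including for $i=0$. This proves the first bound.

Suppose next that $\hat\kappa_y<1$. By (6), the concave function $\log\varphi_y(e^\xi)$ has a chord starting at $\log r(1)$ and extending to the right with slope at least $-\hat\kappa_y$. Hence
$$\varphi_y(x)\le B_y\{r(1)/x\}^{\hat\kappa_y}\qquad\text{for }x\le r(1).$$
Integrating, and using $\varphi_y\le m_{1-y}$ in all cases, proves the second bound.

Apply (2) to $A^\circ$. The linear part $L$ is a sum of independent centered variables $\zeta_j$, with $|\zeta_j|\le\tau^\circ$ and total variance $s^2\le\omega^2$. The mean central limit theorem of Goldstein [2010] states that the $L^1$ Wasserstein distance between such a sum and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_jE|\zeta_j|^3$. On an enlarged probability space there is thus a standard normal $Z$ with $E|L-sZ|\le\tau^\circ$. This is trivially true if $s=0$.

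By (2) and (3), the remainder has mean absolute value at most $\omega^{2/3}$. The centered count in $A\setminus A^\circ$ has mean absolute value at most $2\tau^\circ$. Therefore
$$E|D-\Lambda-sZ|\le\omega^{2/3}+3\tau^\circ.$$
By Markov's inequality and the choice of $z$, with probability at least $1-\alpha+\varepsilon$,
$$|D-\Lambda|\le z\omega+(\omega^{2/3}+3\tau^\circ)/\varepsilon.$$
Intersecting with $\mathcal E$ proves (i).

(ii) The counts are conditionally binomial and $b_y\to\infty$. Hence $N_{y,i}/b_y\xrightarrow{d}\Gamma_i^{-\kappa_y}$, jointly over any finite set of indices. For fixed $i$ with $l(i)>r(1)$, the ratio defining $\hat\kappa_y$ therefore converges in distribution to
$$\frac{\kappa_y\log(\Gamma_i/\Gamma_1)}{\log\{l(i)/r(1)\}}.$$
This tends to $\kappa_y$ in probability as $i\to\infty$. Thus $\hat\kappa_y\le\kappa_y+o_P(1)$, and $\bar\tau=O_P(b_0+b_1)$.

The increments of $r$ are bounded, are at least one, and tend to one. Exactly $N_{1-y,1}$ observations of class $y$ have a nonzero count. For each $\eta>0$, there is consequently a constant $C_\eta$ such that
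$$\|N\|^2\le\bar\omega^2\le(1+\eta)\|N\|^2+C_\eta(1+N_{0,1}^2+N_{1,1}^2).$$
Lemmas 2 and 3 give $H=O_P(\sigma)=o_P(\Lambda)$.

If both exponents are at most $1/2$, then $b_0+b_1=o(\sigma)$. The proof of Theorem 1(i) shows that $\|N\|/\sigma$ and $\hat S/\sigma$ tend to one. So does $\bar\omega/\sigma$, and $H/\hat S\to z$.

(iii) We construct a nearby distribution that still satisfies (C). By symmetry, assume $\sigma_0^2\ge\sigma^2/2$. Put $m=m_0$, $\lambda=\eta/\sigma_0$ and $f=\min(\varphi_0,b_0)$. For $0<x\le m$, define
$$\bar f(x)=\frac1x\int_0^xf,\qquad I(x)=\int_x^m\frac{\bar f(s)}s\,ds,\qquad \Psi(x)=xe^{-\lambda I(x)}.$$
Keep $G$, and replace $1-F$ by $\Psi(m(1-F))/m$. The new horizontal section is $\Psi\circ\varphi_1$.

The derivative of $\log\Psi(e^\xi)$ is $1+\lambda\bar f(e^\xi)$, which is positive and nonincreasing. An increasing concave function of a concave function is concave, so (C) is preserved.

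The likelihood ratio at position $x$ is $(1+\lambda\bar f(x))e^{-\lambda I(x)}$. Since $\int_0^mI=\int_0^m\bar f$, the Kullback–Leibler divergence of the old sample law from the new one is
$$\int_0^m\{\lambda\bar f-\log(1+\lambda\bar f)\}\le\frac{\lambda^2}2\int_0^m\bar f^2\le2\lambda^2\sigma_0^2=2\eta^2.$$
The second inequality is Hardy's. By Pinsker's inequality, the total variation distance is at most $\eta$.

Since $s\bar f(s)$ is nondecreasing, $I(x)\ge\bar f(x)(1-x/m)$. For $t<b_0$, we have $\bar f(\varphi_1(t))\ge t$ and $\lambda t\le1$. The new area $\Lambda'$ therefore satisfies
$$\Lambda-\Lambda'\ge\frac\lambda2\int_0^{b_0}t\varphi_1(t)\Bigl(1-\frac{\varphi_1(t)}m\Bigr)dt\ge\frac\lambda2\Bigl(\frac{\sigma_0^2}2-\frac{\Lambda^2}m\Bigr).$$
Here we used $2\int_0^{b_0}t\varphi_1(t)\,dt=\sigma_0^2$ and $t\varphi_1(t)\le\Lambda$. By Lemma 3, the last expression exceeds $\eta\sigma/6$ for large $n$. An interval valid under both laws contains both AUC values with probability at least $1-2\alpha-\eta$ under the original law. □

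### 5.1 A practical implementation for cross-validation

1. Sort the out-of-fold scores within each fold, and obtain the counts $N_{y,i}$ in one pass.
2. Compute (5) in each fold, with $\alpha/V$ in place of $\alpha$ and $\varepsilon<\alpha/(2V)$.
3. Average the lower endpoints, and average the upper endpoints.

The cost is $O(n\log n)$, with no additional model fits. Suppose each fitted score almost surely satisfies (C). Conditioning on each training set and taking a union bound shows that the result covers $\tilde R$ with probability at least $1-\alpha$.

This guarantee needs no stability condition. In particular, it holds for every algorithm that returns a nonconstant linear score, whenever $W$ has a log-concave density in each class.

## 6 Coverage probability

We now consider the design of LeDell et al. [2012, Section 8]. Negative observations have $W\sim\mathcal N_k(0,I)$ and positive observations have $W\sim\mathcal N_k(\nu,I)$, where $\nu=(1,\dots,1)$. There are $V\ge2$ folds with $m_0=m_1=m$. Put $\delta=|\nu|=\sqrt k$ and $u=\nu/\delta$. The optimal score is $\psi^*(w)=\langle u,w\rangle$, with $q=\Phi(-\delta/\sqrt2)$.

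The learner is logistic regression with an intercept. If the training classes can be strictly separated, it may return any separating hyperplane. Otherwise it returns the maximum likelihood fit, which then exists almost surely [Albert and Anderson, 1984].

**Theorem 3.** *Suppose $k\to\infty$, $k=n^{o(1)}$ and $k/\log n\to c\in[0,\infty]$. Put $\kappa=(\sqrt{c/2}-1)_+$. The following limits hold both for logistic regression and for the unfitted score $\psi^*$.*

| Range of $c$ | Limit of $T_n$ | Limiting coverage of $\hat R\pm1.96\,\widehat{se}$ |
|---|---|---|
| $0\le c\le9/2$ | $\mathcal N(0,1)$ | $0.95$ |
| $9/2<c<8$ | $T^{(\kappa)}$ | $\mathsf F_\kappa(1.96)-\mathsf F_\kappa(-1.96)$, which tends to $0$ as $c\uparrow8$ |
| $8\le c\le\infty$ | $-\infty$ | $0$ |

*The interval of Section 5.1 has coverage at least $1-\alpha$ for all $n$ and $k$. If $c<8$, its length is $o_P(1-\tilde R)$. If $c<8$, Corollary 1 also applies, with*
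$$\tilde\kappa=\frac{\log(N_{0,1}/N_{0,i_n})}{\log i_n},\qquad i_n=\lceil\log n\rceil,$$
*computed from the first fold.*

*Proof.* **Step 1: the edge exponent.** Consider scores distributed as $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$, where $\delta>0$ and $\delta^2/\log n\to c<\infty$. They satisfy (C), and both sections equal
$$\varphi(x)=m\Phi(t_x-\delta),\qquad t_x=\Phi^{-1}(1-x/m).$$
The normal hazard function $h$ satisfies $t_+\le h(t)\le t_++1$. Uniformly for $|\log x|\le2\log\log n$, we have $t_x\sim\sqrt{2\log n}$, and hence
$$-\frac{d\log\varphi}{d\log x}=\frac{h(\delta-t_x)}{h(t_x)}\to\kappa. \tag{7}$$
Also $b_0=b_1=n^{1-\kappa^2+o(1)}$. When $\delta\to\infty$ and $c<8$, the sequence is therefore regular.

Write the fitted score, up to an increasing transformation, as $\langle u_v,w\rangle$ with $|u_v|=1$. Given the training data, its class distributions are $\mathcal N(0,1)$ and $\mathcal N(\delta_v,1)$, where $\delta_v=\langle u_v,\nu\rangle$.

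**Step 2: the logistic fit for $c<8$.** The training set has $M=(V-1)m$ observations in each class. Put $s_i=2Y_i-1$ and write $s_i(W_i-\nu/2)=\nu/2+Z_i$, where $Z_i$ is standard normal. Define
$$t_i=\langle\nu,\nu/2+Z_i\rangle,\qquad \xi_i=(s_i,\nu/2+Z_i),\qquad \ell(t)=\log(1+e^{-t}).$$
In terms of the displacement $\gamma$ from the true coefficients, the logistic loss is $\mathcal L(\gamma)=\sum_i\ell(t_i+\langle\gamma,\xi_i\rangle)$.

Rotate coordinates so that $u$ is the first covariate axis. Then $\xi_i=(s_i,t_i/\delta,Z_{i2},\dots,Z_{ik})$, and $t_i$ has density
$$\frac{e^{-k/8}}{\delta\sqrt{2\pi}}\exp\Bigl(\frac t2-\frac{t^2}{2k}\Bigr).$$
Let $\Theta=Me^{-k/8}/\delta=n^{1-c/8+o(1)}$.

The gradient $\nabla\mathcal L(0)$ has mean zero. Its intercept coordinate cancels between the classes. Its next coordinate has mean zero because $te^{t/2}/(1+e^t)$ is odd. The remaining coordinates have mean zero by independence. The displayed density also gives
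$$E|\nabla\mathcal L(0)|^2\le\sum_iE[\ell'(t_i)^2|\xi_i|^2]=O(k\Theta).$$

Let $\Sigma=\sum_i1\{|t_i|\le1\}\xi_i\xi_i^T$. Its expectation is diagonal, with entries at least a constant times $\Theta/k$. In Frobenius norm, $E\|\Sigma-E\Sigma\|^2=O(k^2\Theta)$. Since $k=O(\log n)$, the least eigenvalue of $\Sigma$ is at least a constant times $\Theta/k$ with probability tending to one.

Also $\max_i|\xi_i|\le\log n$ with probability tending to one. On that event, $\nabla^2\mathcal L\succeq\ell''(2)\Sigma$ throughout the ball $|\gamma|\le1/\log n$. Since $k^{3/2}\Theta^{-1/2}=o(1/\log n)$, convexity shows that, with probability tending to one, the global minimizer exists in this ball and has norm $O_P(k^{3/2}\Theta^{-1/2})$. In particular the training classes are then not separable, and
$$d_v:=|u_v-u|=o_P(1/\log n).$$

**Step 3: stability for $c<8$.** For a negative observation,
$$g_{\psi_v,0}(W)=m\Phi(\langle u_v,W-\nu\rangle),\qquad g_{\psi^*,0}(W)=m\Phi(\langle u,W-\nu\rangle).$$
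Outside an event of conditional probability $O(n^{-3})$, both arguments are $O(\sqrt{\log n})$ and differ by $O(d_v\sqrt{\log n})$. The derivative of $\log\Phi$ at $t$ is at most $|t|+1$. Off the exceptional event, therefore, $|e_{v,0}|\le\eta_ng_{\psi^*,0}$, where $\eta_n=o_P(1)$ depends only on the training data.

For $\eta_n\le1$ we have $\rho(\eta_nt)\le\eta_n\rho(t)$. The expression in (S) is then at most
$$\eta_nJ(\psi^*)+O(m^2n^{-3}/\sigma)=o_P(1).$$
The positive class is symmetric. Theorem 1(i) and (ii) now give the first two rows of the table.

**Step 4: the range $c\ge8$.** A separating hyperplane makes no training errors. The maximum likelihood fit makes at most $\mathcal L(0)/\log2$ of them. Since $\ell(t)\le e^{-t/2}$, we have $E\mathcal L(0)\le2Me^{-k/8}$. In either case there are at most $n^{o(1)}$ training errors, with probability tending to one.

We use the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1]. It implies that, for an i.i.d. sample of size $M$, with probability at least $1-1/M$ every half-space $B$ satisfies
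$$P(B)\le2P_M(B)+\frac{4\{(k+1)\log(2M+1)+\log(4M)\}}M.$$
Apply this within each class. Both true error rates of the fitted hyperplane are at most $n^{-1+o(1)}$. These rates equal $\Phi(-t)$ and $\Phi(t-\delta_v)$ for some threshold $t$. Consequently,
$$\delta_v\ge(1-o_P(1))\sqrt{8\log n}.$$
The same bound holds for the unfitted score.

Consider a nonrandom sequence of positive separations whose squares, divided by $\log n$, tend to $c'\in[8,\infty]$. If $c'>8$, then $\Lambda\to0$, so $D=\hat S=0<\Lambda$ with probability tending to one. If $c'=8$, then (7) and Theorem 1(iii) apply. In both cases $P(D-\Lambda<-K\hat S)\to1$ for every $K$.

The conditional law of the scores in fold $v$ depends on the training data only through $\delta_v$. A subsequence argument therefore gives the same conclusion for each fitted score. Summing over folds proves the last row.

**Step 5: the replacement intervals.** Finite-sample coverage follows from Section 5.1. For $c<8$, Step 2 gives $\delta_v/\delta\to1$ in probability. Applying Step 1 and Theorem 2(ii) conditionally, each fold has half-width $o_P(\Lambda_v)$ in count units. This proves the length assertion.

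Finally, $\log x_{0,1}=O_P(1)$ and $x_{0,i_n}/i_n\to1$ in probability. The section at either position tends to infinity in probability, so each observed count is asymptotic to its conditional mean. Integrating (7) between the two positions gives $\tilde\kappa\to\kappa$. □

For finite $c$, the optimal score has $1-AUC=n^{-c/4+o(1)}$ and misclassification rate $n^{-c/8+o(1)}$. The first transition therefore occurs at $1-AUC=n^{-9/8+o(1)}$. About $n^{7/16}$ observations are still misclassified at that point, so a large number of observed errors does not by itself justify the normal approximation for the AUC.

The collapse can also be seen at a fixed sample size. Take $n=1000$, $V=10$, $k=70$ and the optimal score. The expected number of discordant pairs over all folds is
$$25000\,\Phi(-\sqrt{35})<5\times10^{-5}.$$
With probability above $0.9999$, the influence curve interval is the single point $1$ and misses its target. LeDell et al. [2012] report nearly nominal coverage at these values, using fitted scores and a target computed from a finite simulated population. Our statements concern the Gaussian population itself, and we have not reproduced their figure.

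## 7 Summary

When the AUC is near one, a few extreme observations can control its sampling error. For stable fits and regular scores with a common edge exponent, the influence curve statistic is asymptotically normal exactly when that exponent is at most $1/2$. In the Gaussian design of LeDell et al. [2012], this requires a sample size exponential in the number of covariates, whether or not the score is fitted.

Under the shape condition (C), the out-of-fold ranks give an interval with finite-sample coverage. For regular scores it determines $1-AUC$ with vanishing relative error, including at values far below $1/n$.

The constants in that interval are conservative, and we have not assessed it numerically. Its optimality concerns the order of the length for one validation sample. Condition (C) restricts the unobserved tail, so data cannot fully verify it. Ties and pooled repeated measures are not treated.
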